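\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title{The oracle complexity of $k$-point solutions\\ to quasiconvex equilibrium problems at fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider equilibrium problems over an intersection $C$ of closed convex sets that lies in the unit ball of $\R^n$. The bifunction $f$ is quasiconvex and $1$-Lipschitz in its second variable and $K$-Lipschitz in its first. No monotonicity is assumed. We look for $k$ points such that each $y\in C$ satisfies $f(z,y)\ge-\eps$ at one of these points $z$. For fixed $n$ and fixed $\eps<1/(2n)$, we determine how many star-subgradients a deterministic algorithm needs as $K\to\infty$. The number is $K^{\lfloor n/k\rfloor-1+o(1)}$ for $k\le n/2$, of order $\log K$ for $n/2<k\le n$, and bounded for $k>n$. The upper bounds are attained by an algorithm that projects only onto the component sets. Its output is feasible to any prescribed tolerance, with no constraint qualification. The lower bound also gives the exact deterministic query exponent for finding a cell with a prescribed number of colours in Sperner's lemma.
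\end{abstract}

\section{Introduction}

Let $C=C_1\cap\dots\cap C_m$ be a nonempty intersection of closed convex subsets of $\R^n$, and let $f$ be a bifunction with $f(x,x)=0$. The equilibrium problem is
$$\textnormal{Find } x^*\in C \textnormal{ such that } f(x^*,y)\ge0\quad\forall y\in C.\eqno(EP)$$
By Ky Fan's theorem \cite{Fan}, it has a solution when $C$ is compact and $f$ is continuous and quasiconvex in $y$. The theorem needs no monotonicity, but efficient algorithms need some such hypothesis. Yen and Muu \cite{YM} combined star-subgradients with independent projections onto the sets $C_i$. They showed that a bounded sequence of iterates has a solution as a cluster point when $f$ is pseudomonotone and paramonotone. For Lipschitz variational inequalities, a Minty solution is enough for a polynomial algorithm \cite{AFSZ}. In general, however, (EP) contains Brouwer's problem, whose deterministic query complexity at resolution $1/K$ has order $K^{n-1}$ for $n\ge2$ \cite{HPV,CD}.

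Part of the analysis in \cite{YM} does not use monotonicity. It shows that, for each $y\in C$, the star-subgradients at some iterates fail to separate these iterates from $y$ by any fixed margin. Monotonicity serves to make one point work for all $y$. This suggests that we keep several points and ask for
$$z^1,\dots,z^k\quad\textnormal{such that}\quad\max_{j\le k}f(z^j,y)\ge-\eps\quad\forall y\in C.\eqno(EP_k)$$
If $f(x,y)=\ip{F(x)}{y-x}$ and $C$ is compact, the minimax theorem identifies $(EP_k)$ with the search for an accuracy certificate \cite{NOR}, or an expected solution \cite{EVI}, supported on $k$ points. A related notion of sparsity is studied for correlated equilibria \cite{FGK,AKS}.

The two ends of this scale are understood. For $k=1$ we have Brouwer's problem. For $k=n+1$ no continuity in $x$ is needed: a subgradient method produces a long list of points, and Helly's theorem shortens it to $n+1$. We determine the complexity for all $k$. Suppose that $C$ lies in the unit ball, and that $f$ is quasiconvex and $1$-Lipschitz in $y$ and $K$-Lipschitz in $x$. Fix $n$ and $\eps<1/(2n)$. As $K\to\infty$, the number of star-subgradients that a deterministic algorithm needs for $(EP_k)$ is
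$$
\begin{cases}
K^{\lfloor n/k\rfloor-1+o(1)}&\textnormal{if } k\le n/2,\\
\Theta(\log K)&\textnormal{if } n/2<k\le n,\\
O(1)&\textnormal{if } k>n.
\end{cases}
$$
Thus, at fixed accuracy, \emph{$k$ points divide the dimension of Brouwer's problem by $k$}. In $\R^{12}$ the exponent is $11$ for one point, $5$ for two points and $3$ for three. Seven points can be found with logarithmically many calls, and six cannot. The constants depend on $n$, and in the upper bounds also polynomially on $1/\eps$. We do not determine the optimal exponent of $1/\eps$, and we do not treat randomized algorithms.

The algorithm examines only faces of dimension at most $\lfloor n/k\rfloor$ of a coarse triangulation. It then joins $k$ such faces to obtain an $n$-dimensional degree argument. Vector labels on triangulations are classical \cite{Todd}, and so is bisection guided by a boundary invariant \cite{HPV,CD}. The join step is in the spirit of Dobbins's theorem on barycentres of points in a skeleton \cite{Dob} and of Meshulam's homological Sperner lemma \cite{Mes}.

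The closest earlier lower bound is due to Gao, Roghani, Rubinstein and Saberi \cite{GRRS}. They proved that it is PPAD-complete to find a cell with just three colours in an $n$-dimensional Sperner colouring. At side length $1/N$ their query bound is $N^{\Omega(1/n)}$, because their construction is recursive and loses resolution with each dimension. Our adversary loses only a factor $N^{o(1)}$. It shows that the deterministic cost of finding $d+1$ colours, $2\le d\le n$, is $N^{d-1+o(1)}$ in every fixed dimension $n$. It uses projection away from a randomly shifted singular set, as in \cite{FF}, and a schedule of updates like the one in \cite{BS}.

Section 2 collects the tools. The algorithm is described and analysed in Section 3, and the lower bound is proved in Section 4. Section 5 contains three examples, one of which is the result on Sperner's lemma.

\section{Preliminaries on Star-Subgradients and Chains}

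Throughout, $B$ is the closed unit ball and $\emptyset\ne C\subset B$. The letter $c$ denotes positive constants that depend only on $n$ and may change from line to line. Logarithms are to base two.

\begin{definition}
A \emph{star-subgradient} of $f$ at $z$ is a vector $g$ such that $\ip{g}{y-z}<0$ whenever $f(z,y)<f(z,z)$.
\end{definition}

If $f(z,\cdot)$ is continuous and quasiconvex, its strict level sets are open and convex, so a star-subgradient of norm one exists. The next fact is well known \cite{Kiw}.

\begin{lemma}\label{star}
Let $f(z,\cdot)$ be $1$-Lipschitz with $f(z,z)=0$, and let $g$ be a unit star-subgradient at $z$. If $f(z,y)\le-r<0$, then $\ip{g}{z-y}\ge r$.
\end{lemma}
\begin{proof}
For $0<r'<r$ we have $f(z,y+r'g)<0$, hence $\ip{g}{y-z}+r'<0$.
\end{proof}

As in \cite{YM}, choose positive weights $\omega_i$ with sum one and put $P_\omega=\sum_i\omega_iP_{C_i}$. For an integer $q\ge1$ let
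$$T=(P_\omega)^q\circ P_B.$$
One evaluation of $T$ takes $q$ rounds of independent projections.

\begin{lemma}\label{T}
The map $T$ is nonexpansive. For $x\in\R^n$ and $y\in C$,
$$\|Tx\|\le3,\qquad \ip{x-Tx}{x-y}\ge\tfrac12\|x-Tx\|^2,\qquad\sum_i\omega_i\dist^2(Tx,C_i)\le\frac4q.$$
If $m=1$, then $Tx\in C$.
\end{lemma}
\begin{proof}
Both $P_\omega$ and $P_B$ are nonexpansive and fix $y$. So $\|Tx-y\|\le\|P_Bx-y\|\le2$, which gives the first bound. The second is a rearrangement of $\|Tx-y\|^2\le\|x-y\|^2$. The map $P_\omega$ is a unit gradient step for the convex function $\frac12\sum_i\omega_i\dist^2(\cdot,C_i)$, whose gradient is $1$-Lipschitz and whose minimum is zero. After $q$ steps this function is at most $\|P_Bx-y\|^2/(2q)$, by the standard rate of the gradient method \cite[Theorem 10.21]{Beck}. The last claim is clear.
\end{proof}

For $h>0$, \emph{Kuhn's triangulation} $\mathcal K(h)$ of $\R^n$ is cut out by the hyperplanes $x_i\in h\Z$ and $x_i-x_j\in h\Z$; see \cite{Todd}. Its simplices have diameter at most $h\sqrt n$. For every positive integer $N$ it is refined by $\mathcal K(h/N)$, and each of its $d$-simplices then contains $N^d$ smaller $d$-simplices and at most $(N+1)^d$ vertices. The \emph{type} of a vertex $x$ of $\mathcal K(h)$ is $\sum_ix_i/h$ modulo $n+1$. The vertices of any simplex have distinct types.

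All chains have coefficients in $\Z/2$ and are augmented: the empty simplex has dimension $-1$ and is the boundary of each vertex. A labelling $u$ of the vertices of a complex by a finite set $U$ induces a chain map $u_\#$ into the full simplex on $U$. It sends a simplex to its set of labels if these are distinct, and to zero otherwise. For chains on disjoint vertex sets, the \emph{join} is the bilinear extension of the union of simplices. It satisfies
\begin{equation}\label{leib}
\partial(\alpha*\beta)=\partial\alpha*\beta+\alpha*\partial\beta.
\end{equation}
We use the acyclic carrier theorem in the following form \cite[\S13]{Mun}.

\begin{lemma}\label{carrier}
Assign to each nonempty simplex $\sigma$ of a complex a nonempty convex set $\Phi(\sigma)\subset\R^n\setminus\{0\}$, with $\Phi(\sigma')\subset\Phi(\sigma)$ whenever $\sigma'\subset\sigma$. Consider two augmentation-preserving chain maps into the singular chains of $\R^n\setminus\{0\}$. If both send each $\sigma$ to a chain in $\Phi(\sigma)$, they induce the same map in reduced homology.
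\end{lemma}

\section{A Parallel Algorithm and Its Complexity}

The bifunction $f:\R^n\times\R^n\to\R$ is subject to two conditions.

\medskip
\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] For every $x$, the function $f(x,\cdot)$ is quasiconvex and $1$-Lipschitz, and $f(x,x)=0$.
\item[(A2)] For every $y\in C$, the function $f(\cdot,y)$ is $K$-Lipschitz on $3B$, where $K\ge1$.
\end{enumerate}
An \emph{oracle call} at $z$ returns a unit star-subgradient of $f$ at $z$. The choice is arbitrary, and repeated calls at one point give the same vector. We count only these calls.

\begin{definition}
A \emph{$k$-point $\eps$-solution} is a nonempty set $Z\subset\R^n$ of at most $k$ points such that $\max_{z\in Z}f(z,y)\ge-\eps$ for all $y\in C$. It is \emph{feasible} if $Z\subset C$.
\end{definition}

Fix $\eps\in(0,1]$ and $k\ge1$, and put
$$d=\lfloor n/k\rfloor,\qquad
E_d(K)=\begin{cases}1&\textnormal{if } d=0,\\ \log(2K)&\textnormal{if } d=1,\\ K^{d-1}&\textnormal{if } d\ge2.\end{cases}$$
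Let $X=[-4,4]^n$. Take the largest $h$ such that $4/h$ is an integer and $h\sqrt n<\eps/16$. Let $N$ be the least power of two with $N\ge K$. The simplices of $\mathcal K(h)$ in $X$ are called \emph{coarse}, and those of $\mathcal K(h/N)$ are called \emph{fine}. If $\sigma$ is a union of fine $j$-simplices, $\sd\sigma$ denotes their sum.

Since $k(d+1)\ge n+1$, we can split the $n+1$ types into $k$ classes, possibly empty, with at most $d+1$ types each. A coarse simplex is \emph{pure} if all its vertices belong to one class. Pure simplices have dimension at most $d$. Every coarse simplex is uniquely a join $\sigma_1*\dots*\sigma_k$, where $\sigma_j$ is a pure face of class $j$ or is empty.

Let $U$ be an $\eps/(80\sqrt n)$-net of the unit sphere, made of at most $c\eps^{-n}$ unit vectors. A fine vertex $x$ is \emph{far} if $\|x-Tx\|>\eps/4$, and \emph{near} otherwise. By Lemma \ref{T}, every vertex on $\partial X$ is far. Put
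$$g(x)=\begin{cases}(x-Tx)/\|x-Tx\|&\textnormal{if $x$ is far},\\ \textnormal{the oracle's answer at }Tx&\textnormal{if $x$ is near}.\end{cases}$$
The \emph{label} $u(x)$ is a fixed choice of a point of $U$ closest to $g(x)$. It costs one evaluation of $T$ and at most one oracle call.

\begin{lemma}\label{label}
Let $x$ be a fine vertex in a coarse simplex $\sigma$, and let $y\in C$. If $x$ is far, or if $f(Tx,y)\le-\eps/2$, then $\ip{u(x)}{a-y}>0$ for all $a\in\sigma$.
\end{lemma}
\begin{proof}
If $x$ is far, Lemma \ref{T} gives $\ip{g(x)}{x-y}\ge\eps/8$. If $x$ is near, Lemma \ref{star} gives $\ip{g(x)}{x-y}\ge\eps/2-\eps/4$. Since $\|x-y\|\le5\sqrt n$, in both cases $\ip{u(x)}{x-y}\ge\eps/16$. Finally, $\|a-x\|<\eps/16$.
\end{proof}

The pure simplices of top dimension need not be labelled completely.

\begin{lemma}\label{bis}
Let $d\ge1$ and let $\sigma$ be a coarse $d$-simplex. Suppose that a linear functional $\xi$ satisfies $\xi(u_\#\partial\sd\sigma)=1$. Then $cE_d(K)$ labels suffice to find a fine $d$-simplex $s\subset\sigma$ with $\xi(u_\#\partial s)=1$.

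Consequently, $c|U|^dE_d(K)$ labels suffice to find a family $\mathcal S(\sigma)$ of labelled fine $d$-simplices in $\sigma$ such that
\begin{equation}\label{fill}
\partial\sum_{s\in\mathcal S(\sigma)}u_\#s=u_\#\partial\sd\sigma.
\end{equation}
\end{lemma}
\begin{proof}
Divide $\sigma$ into $2^d$ simplices $\sigma'$ of $\mathcal K(h/2)$ and label their boundaries. The values $\xi(u_\#\partial\sd\sigma')$ add up to $1$, so one of them is $1$. Continue in that simplex. After $\log N$ stages we reach a fine simplex. The cost is at most $c\sum_{i=0}^{\log N}(N/2^i)^{d-1}\le cE_d(K)$.

For the second claim, compute $\zeta=u_\#\partial\sd\sigma$ and start with an empty family. While $\zeta$ is outside the span of the chains $u_\#\partial s$ found so far, choose a functional $\xi$ that vanishes on this span and has $\xi(\zeta)=1$. Add the simplex given by the first claim. The dimension of the span increases each time, so there are at most $|U|^d$ rounds. At the end, keep a subfamily whose chains $u_\#\partial s$ add up to $\zeta$.
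\end{proof}

\medskip
\noindent\textbf{Algorithm 1} (Parallel projections on a skeleton)

\smallskip
\noindent\textbf{Step 1.} Treat each nonempty pure simplex $\sigma$ as follows. If $\dim\sigma<d$ or $\dim\sigma=0$, label all its fine vertices and let $\mathcal S(\sigma)$ consist of all its fine simplices of dimension $\dim\sigma$. Otherwise compute $\mathcal S(\sigma)$ by Lemma \ref{bis}. Put $\mathcal S(\emptyset)=\{\emptyset\}$.

\smallskip
\noindent\textbf{Step 2.} Find a coarse $n$-simplex $\sigma_1*\dots*\sigma_k$ and simplices $s_j\in\mathcal S(\sigma_j)$ such that
\begin{equation}\label{zero}
0\in\conv\{u(x):x\textnormal{ is a vertex of some }s_j\}.
\end{equation}

\noindent\textbf{Step 3.} For each $j$ such that $s_j$ has a near vertex, choose one such vertex $x^j$. Output the points $z^j=Tx^j$.

\medskip
Steps 2 and 3 make no further oracle calls. The main point is that Step 2 succeeds.

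\begin{proposition}\label{join}
Simplices satisfying \eqref{zero} exist.
\end{proposition}
\begin{proof}
For pure $\sigma$ put $\psi(\sigma)=\sum_{s\in\mathcal S(\sigma)}u_\#s$, and put $\psi(\emptyset)=\emptyset$. In dimensions below $d$, and on vertices, $\psi$ equals $u_\#\sd$. Together with \eqref{fill}, this shows that $\psi$ is a chain map on the pure simplices of each class. Take $k$ disjoint copies of $U$, and let $\psi_j$ denote $\psi$ with values in the $j$th copy. Define
$$\Psi(\sigma_1*\dots*\sigma_k)=\psi_1(\sigma_1)*\dots*\psi_k(\sigma_k).$$
By \eqref{leib}, $\Psi$ is an augmentation-preserving chain map on the whole coarse triangulation of $X$. Order the vertices of the target and replace each of its simplices by the affine singular simplex on the corresponding vectors of $U$. We may then regard $\Psi$ as a map into the singular chains of $\R^n$.

Let $[X]$ be the sum of the coarse $n$-simplices, and suppose that \eqref{zero} always fails. Then $\Psi[X]$ is a chain in $\R^n\setminus\{0\}$. Hence $\Psi\partial[X]$ is a boundary in $\R^n\setminus\{0\}$.

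Fix $y\in C$. For a coarse simplex $\sigma\subset\partial X$ put
$$\Phi(\sigma)=\conv\big(\{u(x):x\textnormal{ is a fine vertex of }\sigma\}\cup(\sigma-y)\big).$$
Take $a\in\sigma$. All the labels here have a positive inner product with $a-y$, by Lemma \ref{label}. So do the points of $\sigma-y$, since $\|a-y\|\ge3$ and $\sigma$ has diameter less than $1$. Thus $0\notin\Phi(\sigma)$.

On $\partial X$, the sets $\Phi(\sigma)$ carry both $\Psi$ and the chain map induced by $a\mapsto a-y$. By Lemma \ref{carrier}, $\Psi\partial[X]$ is homologous to the boundary of the cube $X-y$. This cube contains $0$ in its interior, so its boundary is nonzero in $\widetilde H_{n-1}(\R^n\setminus\{0\};\Z/2)$. We have reached a contradiction.
\end{proof}

\begin{theorem}\label{upper}
Assume (A1), (A2), $\emptyset\ne C\subset B$ and $0<\eps\le1$. Algorithm 1 returns a $k$-point $\eps$-solution after at most
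$$c\,\eps^{-n(d+1)}E_d(K),\qquad d=\lfloor n/k\rfloor,$$
oracle calls and evaluations of $T$. Every output point $z$ satisfies
$$\sum_i\omega_i\dist^2(z,C_i)\le4/q.$$
If $m=1$, the output is feasible.
\end{theorem}
\begin{proof}
There are at most $c\eps^{-n}$ pure simplices. Each costs at most $c|U|^dE_d(K)$ labels, which gives the count. The feasibility statements come from Lemma \ref{T}.

Suppose that some $y\in C$ satisfies $f(z^j,y)<-\eps$ at every output point. This includes the case of an empty output. Let $x$ be a near vertex of $s_j$. Then $Tx$ and $z^j$ lie in $3B$, and
$$\|Tx-z^j\|\le\|x-x^j\|\le\eps/(16K).$$
By (A2), $f(Tx,y)\le-\eps/2$. So Lemma \ref{label} applies to every vertex of every $s_j$, whether near or far. All these vertices lie in one coarse simplex. For a point $a$ of that simplex, all the labels in \eqref{zero} have a positive inner product with $a-y$. This contradicts \eqref{zero}.
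\end{proof}

\noindent\textbf{Remark.} The bound on the number of oracle calls does not depend on $m$, on $q$, or on the relative position of the sets $C_i$. Improving the feasibility of the output costs only more rounds of projections.

\section{A Lower Bound and the Optimal Exponent}

In this section $1\le d\le n$. Let $v_0,\dots,v_n$ be the vertices of a regular simplex, with
$$\|v_i\|=1,\qquad\ip{v_i}{v_j}=-1/n\quad(i\ne j),\qquad\textstyle\sum_iv_i=0.$$
We construct an operator whose value at each queried point involves only $d$ of these vertices. If $kd\le n$, then any $k$ queried points leave a vertex unused, and that vertex will violate $(EP_k)$.

For $I\subset\{0,\dots,n\}$ with $|I|=d+1$, let $\Pi_I$ be the orthogonal projection onto the $d$-dimensional space spanned by the vectors $v_i-v_j$, $i,j\in I$. Put
$$D(y)=\min_I\|\Pi_Iy\|.$$
This function is $1$-Lipschitz, and it is the distance to a finite union of subspaces of codimension $d$. Let $a(y)$ be the $(d+1)$st largest of the numbers $\ip{v_i}{y}$, and put
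$$p_i(y)=\max\{\ip{v_i}{y}-a(y),0\},\qquad p(y)=\sum_ip_i(y).$$
If $I$ indexes the $d+1$ largest of these numbers, then $p(y)\ge\max_{i,j\in I}\ip{v_i-v_j}{y}$. The right side is a norm of $\Pi_Iy$. Hence $p\ge\kappa D$ for some $\kappa=\kappa(n)>0$. Define
$$\varphi(y)=\frac{\sum_ip_i(y)v_i}{\max\{p(y),\kappa\}}.$$

\begin{lemma}\label{phi}
(i) $\|\varphi(y)\|\le1$ and $\ip{\varphi(y)}{y}\ge0$ for all $y$.

(ii) If $D(y)\ge1$, then $\varphi(y)$ is a convex combination of at most $d$ of the $v_i$.

(iii) The local Lipschitz constant of $\varphi$ at $y$ is at most $c/(1+D(y))$.
\end{lemma}
\begin{proof}
The numbers $p_i(y)$ are ordered like the numbers $\ip{v_i}{y}$, which add up to zero. Chebyshev's sum inequality gives $\sum_ip_i(y)\ip{v_i}{y}\ge0$, and (i) follows. At most $d$ of the $p_i(y)$ are nonzero, which gives (ii). Each $p_i$ is $2$-Lipschitz and the denominator is at least $\kappa\max\{D,1\}$, which gives (iii).
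\end{proof}

Suppose now that $d\ge2$. The adversary translates $\varphi$ so that the set $\{D=0\}$ stays away from the queries, and it freezes the operator near each query. The difficulty is to keep the Lipschitz constant small. For this the translation is split into components on many scales, and each point responds only to those scales on which it is close to the singular set.

Let $L$ be a large integer and let $\beta\in(0,1/2)$ be a small constant, depending only on $n$. Put
$$M=2^L,\qquad R_l=M^{l+1}\quad(0\le l\le L),\qquad b=\lfloor\beta M^{d-1}\rfloor,\qquad Q=b^L.$$
The adversary keeps vectors $s^l\in R_lB$ for $1\le l\le L$, all zero at first. We write
$$S^l=\sum_{r>l}s^r,\qquad S=S^0,$$
and often use $\sum_{r\le l}R_r\le2R_l$.

The queries $x_1,\dots,x_Q\in\R^n$ arrive one at a time. The \emph{level} of step $t$ is the largest $j\le L$ such that $b^{j-1}$ divides $t-1$. After seeing $x_t$, the adversary chooses $\xi\in R_jB$. During the time interval $[t-1,t]$ it moves $s^j$ to $\xi$ at constant velocity, and it keeps the other components fixed.

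For $1\le l\le L$, divide the steps into consecutive \emph{$l$-blocks} of length $b^l$. For $l<L$, a step has level greater than $l$ exactly when it is the first of its $l$-block. Thus $S^l$ does not change in an $l$-block after its first step. Also, an $l$-block has at most $b$ steps of level $l$. Let $\nu_l(t)$ be the number of indices $i\le t$ such that $D(x_i-S^l(t))\le8R_l$.

\begin{lemma}\label{move}
If $\beta$ is small enough and $L$ is large enough, then at each step $t$, of level $j$, the adversary can choose $\xi$ so that:
\begin{enumerate}
\item[(C1)] $\nu_l(t)<b^l$ for $0\le l<j$;
\item[(C2)] $D(x_i-S(\theta))\ge4$ for all $i<t$ and $\theta\in[t-1,t]$;
\item[(C3)] $D(\xi-\xi')>20R_{j-1}$ whenever $\xi'$ is the value of $s^j$ at the start of a step $t'\le t$ of the current $j$-block.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the conditions held at the earlier steps. For $1\le l<L$, condition (C1) bounds $\nu_l$ at the first step of each $l$-block, and every later step of that block adds at most one. Also $\nu_L\le Q$. Hence, at all earlier times,
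\begin{equation}\label{count}
\nu_0=0,\qquad\nu_l\le2b^l\quad(1\le l\le L).
\end{equation}
For the same reason $\nu_j(t)\le2b^j$, whatever $\xi$ is.

Choose $\xi$ uniformly in $R_jB$. Each $\Pi_I\xi$ has density at most $cR_j^{-d}$. So, for every point $w$ and every $r>0$,
\begin{equation}\label{prob}
\Pr\{D(w-\xi)\le r\}\le c(r/R_j)^d.
\end{equation}

Let $l<j$. An index counted by $\nu_l(t)$ is also counted by $\nu_j(t)$, because $8R_l+2R_j\le8R_j$. By \eqref{prob}, the expectation of $\nu_l(t)$ is at most $cb^jM^{-d(j-l)}$. By Markov's inequality, (C1) fails with probability at most
$$c\sum_{l<j}(b/M^d)^{j-l}\le c/M.$$
There are at most $b$ values $\xi'$ in (C3). By \eqref{prob}, it fails with probability at most $cbM^{-d}\le c/M$.

For (C2), put $\rho_i=D(x_i-S(t-1))$ for $i<t$. By \eqref{count}, $\rho_i>8R_0$, and at most $2b^l$ of these numbers are at most $6R_l$. Suppose that (C2) fails for $x_i$. Then, for some $I$, the vector $\Pi_I(\xi-s^j(t-1))$ makes an angle of at most $\arcsin(4/\rho_i)$ with $\Pi_I(x_i-S(t-1))$. The vectors with this property fill a fraction at most $c\rho_i^{-(d-1)}$ of any ball centred at the origin. The vector $\xi-s^j(t-1)$ is uniform on a subset of $2R_jB$ of relative volume $2^{-n}$. So (C2) fails with probability at most
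$$c\sum_{i<t}\rho_i^{-(d-1)}\le c\Big(\sum_{l=1}^L2b^lR_{l-1}^{-(d-1)}+b^LR_L^{-(d-1)}\Big)\le c\sum_{l\ge1}\beta^l\le c\beta.$$
The three probabilities add up to less than one, so a suitable $\xi$ exists.
\end{proof}

From now on the adversary follows Lemma \ref{move}. Conditions (C1) and (C2) give
\begin{equation}\label{away}
D(x_i-S(\theta))\ge4\qquad\textnormal{for all }\theta\ge i.
\end{equation}
We call a step of level $j$ \emph{close} to $x$ if $D(x-S^j)\le6R_j$ during that step. Let $\Delta_t=S(t)-S(t-1)$.

\begin{lemma}\label{var}
For every $x\in\R^n$,
$$\sum_{t\textnormal{ close to }x}\ \int_{t-1}^t\frac{\|\Delta_t\|\,d\theta}{1+D(x-S(\theta))}\le cL^3M^d.$$
\end{lemma}
\begin{proof}
We first count the close steps. Let $t_1<t_2$ be the last steps of two different $l$-blocks, and let $j>l$ be the highest level of a step in $(t_1,t_2]$. All the steps in this interval lie in one $j$-block, and $S^j(t_1)=S^j(t_2)$. By (C3), $D(s^j(t_2)-s^j(t_1))>20R_{j-1}$. The components of levels strictly between $l$ and $j$ change by at most $4R_{j-1}$ in total. Therefore
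$$\|\Pi_I(S^l(t_2)-S^l(t_1))\|>16R_l\qquad\textnormal{for every }I.$$
For each $I$, then, at most one $l$-block ends with $\|\Pi_I(x-S^l)\|\le6R_l$. During a step of level $l$, the vector $S^l$ has the value with which its block ends. So at most $cb$ steps of level $l$ are close to $x$, and at most $cLb$ steps are close in all.

Now take one step $t$, of level $j$. By (C3), $\|\Pi_I\Delta_t\|>20R_{j-1}\ge10\|\Delta_t\|/M$ for every $I$. The point $\Pi_I(x-S(\theta))$ runs along a segment of length at most $2R_L$. Hence
$$\int_{t-1}^t\frac{\|\Delta_t\|\,d\theta}{1+\|\Pi_I(x-S(\theta))\|}\le cM\log(1+2R_L)\le cML^2.$$
Sum over $I$ and over the close steps, and use $b\le M^{d-1}$.
\end{proof}

Let $\chi:\R\to[0,1]$ be $1$ on $(-\infty,3]$, zero on $[4,\infty)$, and affine in between. At time $\theta$ put
$$\chi_l=\chi\big(D(x-S^l)/R_l\big),\qquad Y(x,\theta)=x-\sum_{l=1}^L\chi_ls^l,\qquad G(x,\theta)=\varphi(Y(x,\theta)).$$

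\begin{lemma}\label{clock}
We have $\|Y(x,\theta)-x\|\le2R_L$ and
\begin{equation}\label{DY}
D(Y(x,\theta))\ge\tfrac25D(x-S(\theta)).
\end{equation}
Moreover, there are a number $W=cL^4M^d$, fixed in advance, and a function $\Lambda:\R^n\times[0,Q]\to[0,W]$ with these properties:
\begin{enumerate}
\item[(i)] $\Lambda(x,\cdot)$ is continuous and nondecreasing, $\Lambda(x,0)=0$, and the values of $\Lambda$ up to time $t$ depend only on the first $t$ steps;
\item[(ii)] $\|G(x,\theta)-G(x,\theta')\|\le|\Lambda(x,\theta)-\Lambda(x,\theta')|$;
\item[(iii)] $G(\cdot,\theta)$ and $\Lambda(\cdot,\theta)$ are $W$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound is immediate. If $\chi_l>0$ and $j>l$, then $D(x-S^j)<4R_l+2R_j\le3R_j$. Thus
\begin{equation}\label{nest}
\chi_l>0\ \Longrightarrow\ \chi_j=1\quad\textnormal{for all }j>l.
\end{equation}
If all $\chi_l$ equal one, then $Y=x-S$ and \eqref{DY} holds. Otherwise take the largest $l$ with $\chi_l<1$ and put $r=D(x-S^l)>3R_l$. By \eqref{nest}, $Y=x-S^l-\chi_ls^l$. Hence $D(Y)\ge r-R_l\ge2r/3$, while $D(x-S)\le r+2R_l\le5r/3$. This proves \eqref{DY}.

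Since $\|s^l\|\le R_l$, the map $Y(\cdot,\theta)$ is $(L+1)$-Lipschitz. So $G(\cdot,\theta)$ is $cL$-Lipschitz. For the same reason, during a step $t$ of level $j$ the point $Y(x,\cdot)$ has speed at most $L\|\Delta_t\|$. During this step $\chi_l$ is constant for $l\ge j$. If $\chi_j=0$, then $\chi_l=0$ for $l<j$ by \eqref{nest}, and $Y(x,\cdot)$ does not move at all. Put
$$\alpha_t(x)=\chi\big(D(x-S^j)/R_j-1\big).$$
This function is $1$-Lipschitz, equals one where $\chi_j>0$, and vanishes where $D(x-S^j)\ge5R_j$. By Lemma \ref{phi}(iii) and \eqref{DY}, the speed of $G(x,\cdot)$ during the step is at most
$$w(x,\theta)=\frac{c_1L\|\Delta_t\|\,\alpha_t(x)}{1+D(x-S(\theta))},$$
where $c_1$ depends only on $n$. Define $\Lambda(x,\theta)=\int_0^\theta w(x,\theta')\,d\theta'$. Then (i) and (ii) hold, and Lemma \ref{var} gives $\Lambda\le cL^4M^d$.

Finally, let $\|x-x'\|\le1$. If step $t$ is not close to $x$, then $w(x,\theta)=w(x',\theta)=0$ during that step. If it is close, then
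$$|w(x,\theta)-w(x',\theta)|\le\frac{2c_1L\|\Delta_t\|}{1+D(x-S(\theta))}\,\|x-x'\|.$$
Lemma \ref{var} gives $|\Lambda(x,\theta)-\Lambda(x',\theta)|\le cL^4M^d\|x-x'\|$. Subdividing a segment extends this to all $x,x'$.
\end{proof}

We now freeze $G$ near the queries, and also treat the case $d=1$.

\begin{proposition}\label{adv}
Let $1\le d\le n$. There are constants $c_0$ and $K_0$, depending only on $n$, with the following property. Let $K\ge K_0$ and
$$Q_0\le c_0^{-1}\log K\quad\textnormal{if } d=1,\qquad Q_0\le K^{d-1}2^{-c_0\sqrt{\log K}}\quad\textnormal{if } d\ge2.$$
For every deterministic rule that makes at most $Q_0$ adaptive queries to an operator $F:\R^n\to\R^n$, there are a $K$-Lipschitz operator $F$ and a number $\lambda>0$ such that:
\begin{enumerate}
\item[(a)] for each $x$, we have $F(x)=\varphi(\lambda x')$ for some $x'$ with $\|x'-x\|\le1/(2n)$;
\item[(b)] at every queried point, $F$ is a convex combination of at most $d$ of the $v_i$.
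\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Case 1: $d\ge2$.} Take the largest $L$ with $L(L+d+2)\le\log K$. Then $L\le\sqrt{\log K}$ and $L^2\ge\log K-c\sqrt{\log K}$. For a suitable $c_0$,
$$Q=b^L\ge(\beta/2)^L2^{(d-1)L^2}\ge Q_0.$$
Add dummy queries so that there are exactly $Q$. Put $\lambda=4nR_L$. The queries, multiplied by $\lambda$, are the points $x_t$ of the construction above. Define
$$H(x)=\min\Big\{\Lambda(x,Q),\ \min_{1\le i\le Q}\big[\Lambda(x,i)+W\|x-x_i\|\big]\Big\}.$$
This function is $2W$-Lipschitz. Choose $\theta(x)$ with $\Lambda(x,\theta(x))=H(x)$ and put $\widetilde F(x)=G(x,\theta(x))$. By Lemma \ref{clock}(ii), the value does not depend on the choice of $\theta(x)$. Moreover,
\begin{align*}
\|\widetilde F(x)-\widetilde F(x')\|&\le|\Lambda(x,\theta(x))-\Lambda(x,\theta(x'))|+W\|x-x'\|\\
&\le|H(x)-H(x')|+2W\|x-x'\|\le4W\|x-x'\|.
\end{align*}

We check that the value $\widetilde F(x_t)$ is available at time $t$. At $x=x_t$, the term with $i=t$ equals $\Lambda(x_t,t)$. No later term is smaller, and neither is $\Lambda(x_t,Q)$. Thus
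$$H(x_t)=\Lambda(x_t,i)+W\|x_t-x_i\|\le\Lambda(x_t,t)\quad\textnormal{for some }i\le t,$$
and we may take $\theta(x_t)\in[i,t]$. So $\widetilde F(x_t)$ is determined by the first $t$ steps. The adversary returns this value, and all its answers agree with the final operator.

Since $H\le W$, the last display also gives $\|x_t-x_i\|\le1$. By \eqref{away} and \eqref{DY},
$$D\big(Y(x_t,\theta(x_t))\big)\ge\tfrac25(4-1)>1.$$
Put $F(x)=\widetilde F(\lambda x)$. Lemma \ref{phi}(ii) gives (b), and the bound $\|Y(x,\theta)-x\|\le2R_L$ gives (a). For large $L$, the Lipschitz constant of $F$ is at most
$$4W\lambda\le cL^4M^{L+d+1}\le M^{L+d+2}\le K.$$

\textbf{Case 2: $d=1$.} Now $D$ is the distance to a union of at most $c$ hyperplanes. The adversary keeps a ball of possible shifts $s$, at first $(2n)^{-1}B$. Suppose that the ball has radius $r$ when $x_t$ is queried. By comparing volumes, it contains a ball of radius $\gamma r$ on which $D(x_t-s)\ge\gamma r$, where $\gamma=\gamma(n)\in(0,1)$. On the smaller ball, the index $i$ that maximizes $\ip{v_i}{x_t-s}$ is unique and constant. The adversary keeps this ball and answers $v_i$.

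At the end, take $s$ in the last ball and put $\lambda=2n\gamma^{-Q_0}$ and $F(x)=\varphi(\lambda(x-s))$. Then $D(\lambda(x_t-s))\ge1$ for every $t$, so $F$ agrees with the answers. Both (a) and (b) hold. The Lipschitz constant is at most $c\gamma^{-Q_0}$, which is at most $K$ for a suitable $c_0$.
\end{proof}

We can now state the main result. Let $\mathcal Q(n,k,\eps,K)$ be the least number of oracle calls with which a deterministic algorithm finds a feasible $k$-point $\eps$-solution of every problem satisfying (A1), (A2) and $\emptyset\ne C\subset B$. Here the algorithm may project onto $C$ at no cost.

\begin{theorem}\label{main}
Fix $n\ge1$, $k\ge1$ and $0<\eps<1/(2n)$, and put $d=\lfloor n/k\rfloor$. As $K\to\infty$:

(i) if $k>n$, then $\mathcal Q(n,k,\eps,K)=O(1)$;

(ii) if $n/2<k\le n$, then $\mathcal Q(n,k,\eps,K)=\Theta(\log K)$;

(iii) if $k\le n/2$, then
$$K^{d-1}\,2^{-O(\sqrt{\log K})}\le\mathcal Q(n,k,\eps,K)\le O(K^{d-1}).$$
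The lower bounds already hold for $C=B$ and $f(x,y)=\ip{F(x)}{y-x}$. They remain valid if the output may be infeasible and a call at $x$ reveals the whole function $f(x,\cdot)$.
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{upper} with $m=1$.

For the lower bounds let $k\le n$. Treat the output points of the algorithm as at most $k$ additional queries. Suppose that the total number of queries is within the bound of Proposition \ref{adv}, applied with $(K-1)/4$ in place of $K$. Let $F$ be the resulting operator, and put $f(x,y)=\ip{F(x)}{y-x}$ and $C=B$. Since $\|F\|\le1$, assumption (A1) holds. Assumption (A2) holds because $\|y-x\|\le4$ for $y\in B$ and $x\in3B$. The vector $F(x)$ determines $f(x,\cdot)$. By (b) it is nonzero at each query, and $F(x)/\|F(x)\|$ is a star-subgradient there.

By (b), the values of $F$ at the output points involve at most $kd\le n$ vertices. Let $v_j$ be another vertex. Then $\ip{F(z)}{v_j}=-1/n$ at every output point $z$. By (a) and Lemma \ref{phi}(i), $\ip{F(z)}{z}\ge-1/(2n)$. Hence
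$$f(z,v_j)\le-\frac1{2n}<-\eps$$
at every output point. Since $v_j\in C$, the output is not a $k$-point $\eps$-solution.
\end{proof}

\section{Examples}

\begin{example}[Pseudomonotone bifunctions]
In the last proof, replace $f$ by $\bar f=\min\{f,0\}$. This bifunction satisfies (A1) and (A2), has the same star-subgradients as $f$, and has the same $k$-point $\eps$-solutions. It is monotone, hence pseudomonotone, because $\bar f\le0$. It has a solution on $B$ by Ky Fan's theorem. So Theorem \ref{main} holds unchanged for the monotone quasiconvex bifunctions satisfying (A1) and (A2). The lower bounds therefore apply as soon as paramonotonicity alone is removed from the hypotheses of \cite{YM}.
\end{example}

\begin{example}[Partially coloured cells in Sperner's lemma]
Fix $2\le d\le n$. Give the simplex $\conv\{v_0,\dots,v_n\}$ its Kuhn subdivision with $N$ segments per edge, where $N$ is a power of two. In a Sperner colouring, a vertex may have colour $i$ only if its $i$th barycentric coordinate is positive. We claim that \emph{the deterministic query complexity of finding a cell with at least $d+1$ colours lies between $N^{d-1}2^{-O(\sqrt{\log N})}$ and $O(N^{d-1})$.}

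For the upper bound, restrict to a $d$-dimensional face. Let $\xi$ be the coefficient of the set of colours of one of its facets. By Sperner's lemma on that facet, $\xi$ equals one on the labelled boundary of the face. The bisection in Lemma \ref{bis} then finds a cell with $d+1$ colours.

For the lower bound, use Proposition \ref{adv} with $K=N/c$ for a large constant $c$. Count the vertices of the output cell as queries. Colour $x$ by the first index that maximizes $\ip{v_i}{F(x)}$, or by the first that maximizes $\ip{v_i}{x}$ if $F(x)=0$. In the first case the colour $i$ also maximizes $\ip{v_i}{x'}$, for the point $x'$ in (a). In both cases, therefore, $\ip{v_i}{x}\ge-1/(2n)$. The $i$th barycentric coordinate of $x$ is $(1+n\ip{v_i}{x})/(n+1)$, which is positive. So this is a Sperner colouring, and a query to $F$ determines the colour.

By (b), at each vertex $x$ of the output cell, the barycentric coordinate of $F(x)$ indexed by the colour of $x$ is at least $1/d$. If $c$ is large, these coordinates vary by less than $1/d$ over the cell. At any one vertex, at most $d$ of them are nonzero. Hence the cell has at most $d$ colours, and the claim follows.

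In particular, three colours cost $N^{1+o(1)}$ deterministic queries in every fixed dimension $n\ge2$.
\end{example}

\begin{example}[High accuracy]
Let $k\le n/2$. Divide the hard bifunction of Theorem \ref{main} by $K$. The result satisfies (A1), and (A2) with constant one. The output of the algorithm is then not an $\eps$-solution for any $\eps<1/(2nK)$. So, for this class and $\eps\to0$, a deterministic algorithm needs at least $\eps^{-(\lfloor n/k\rfloor-1)+o(1)}$ calls. Theorem \ref{upper} does not match this bound.
\end{example}

\section{Conclusion}

For quasiconvex equilibrium problems in fixed dimension and at fixed small accuracy, we have determined the deterministic cost of a $k$-point solution as the Lipschitz constant in the first variable grows. For $k\le n$ the exponent is $\lfloor n/k\rfloor-1$, and logarithmically many star-subgradients suffice exactly when $k>n/2$. An algorithm attaining the upper bounds needs only independent projections onto the component sets, if the output is required to be feasible up to a prescribed tolerance. We leave open whether the same exponent governs the limit $\eps\to0$, and whether randomization can lower it.

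\begin{thebibliography}{99}
\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
\bibitem{AKS} I. Anagnostides, A. Kalavasis, T. Sandholm, Computational lower bounds for regret minimization in normal-form games, arXiv:2411.01721.
\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{BS} J. L. Bentley, J. B. Saxe, Decomposable searching problems I: static-to-dynamic transformation, J. Algorithms 1 (1980), 301--358.
\bibitem{CD} X. Chen, X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, J. ACM 55 (2008), Article 13.
\bibitem{Dob} M. G. Dobbins, A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces, Invent. Math. 199 (2015), 287--292.
\bibitem{Fan} K. Fan, A minimax inequality and applications, in: \emph{Inequalities III}, Academic Press, 1972, 103--113.
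\bibitem{FF} H. Federer, W. H. Fleming, Normal and integral currents, Ann. of Math. 72 (1960), 458--520.
\bibitem{FGK} D. J. Foster, N. Golowich, S. M. Kakade, Hardness of independent learning and sparse equilibrium computation in Markov games, arXiv:2303.12287.
\bibitem{GRRS} R. Gao, M. Roghani, A. Rubinstein, A. Saberi, Hardness of approximate Sperner and applications to envy-free cake cutting, arXiv:2409.15713.
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379--416.
\bibitem{Kiw} K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001), 1--25.
\bibitem{Mes} R. Meshulam, The clique complex and hypergraph matching, Combinatorica 21 (2001), 89--94.
\bibitem{Mun} J. R. Munkres, \emph{Elements of Algebraic Topology}, Addison-Wesley, 1984.
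\bibitem{NOR} A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52--78.
\bibitem{Todd} M. J. Todd, \emph{The Computation of Fixed Points and Applications}, Springer, 1976.
\bibitem{YM} L. H. Yen, L. D. Muu, A parallel subgradient projection algorithm for quasiconvex equilibrium problems under the intersection of convex sets, arXiv:2010.00186.
\bibitem{EVI} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm, Expected variational inequalities, arXiv:2502.18605.
\end{thebibliography}

\end{document}
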